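# Minimax Rates and Resolution Limits for Heat-Kernel Entropy Profiles under Heavy-Tailed Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heat-kernel entropy profiles and geometric effective sample size (gESS) describe a weighted measure on a compact manifold across diffusion scales. Existing convergence rates require a fixed interval of scales and, for importance sampling, a bounded density ratio. We remove both restrictions and determine the minimax rate. Suppose the ratio has $L^p$ norm at most $K$ for some $p>1$, and let $q=p/(p-1)$. If the population gESS at the finest scale is at most $N$, the optimal relative error at confidence $1-\delta$ has order $\{K^qN^{q/2}\log(1/\delta)/n\}^{\min(1/2,1/q)}$. An off-diagonal estimator attains this rate simultaneously at all coarser scales, with no logarithmic loss and no regularity condition on the target. The plug-in profile reaches the optimal resolution exactly when $p\le2$. For bounded ratios in dimension $m$, the finest estimable diffusion time is $n^{-4/m}$, while the plug-in profile stops at $n^{-2/m}$. On spheres, the upper bounds have dimension-free constants. We also construct simultaneous confidence bands.

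## 1 INTRODUCTION

Let $P$ be a probability measure on a compact $m$-dimensional Riemannian manifold $\mathcal M$. Given independent draws $X_1,\dots,X_n$ from a proposal $Q$, importance sampling approximates $P$ by

$$
\widehat P_w=\sum_{i=1}^n w_i\delta_{X_i},\qquad w_i=\frac{a_i\rho(X_i)}{\sum_j a_j\rho(X_j)},\qquad \rho=\frac{dP}{dQ}. \tag{1}
$$

Here $a$ is a deterministic probability vector. The choice $a_i=1/n$ is self-normalized importance sampling. The choice $Q=P$ is direct sampling with deterministic weights.

You and Cho (2026) summarize $\widehat P_w$ by two functions of diffusion time, an order-two Rényi entropy profile and a geometric effective sample size. Their Theorem 8 bounds the error of the entropy profile on a fixed interval $[t_0,T]$ with $t_0>0$. The rate is $\sqrt{S_n\log(1/S_n)}$ for deterministic weights, where $S_n=\sum_iw_i^2$. It is $\sqrt{\log n/n}$ for importance sampling with bounded $\rho$. They leave heavy-tailed weights and inference for the whole profile as open directions.

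A fixed cutoff does not say which part of a computed profile describes $P$. At small times, the profile mainly records the overlap of each particle with itself. Heavy tails cause a second problem, since a small region that dominates the entropy may receive no draws. We show that the first problem can be removed and that the second sets a limit for every estimator.

**Contributions.** There are four main contributions. First, we prove finite-sample relative-error bounds on $[\tau,\infty)$ for every $\tau>0$, every target, and every ratio with a moment of order above one. Second, a lower bound matches them in sample size, moment bound, effective number, and confidence level. Third, we find the exact resolution limits of the plug-in and optimal estimators. Fourth, we give asymptotically exact simultaneous confidence bands with a data-driven cutoff. We also obtain absolute constants on spheres and, for bounded densities, on every manifold. All proofs are in the appendix.

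## 2 RELATED WORK

**Effective numbers and collision estimators.** The gESS of You and Cho (2026) is a similarity-sensitive diversity in the sense of Leinster and Cobbold (2012). Omitting self-pairs from a diversity estimate goes back to Simpson (1949). For a discrete law with collision probability $1/N$, the relevant sample size is $\sqrt N$ (Acharya et al., 2017). Skórski (2020, 2026) obtains the sharp order $\sqrt N\varepsilon^{-2}\log(1/\delta)$ for accuracy $\varepsilon$, without sample splitting. These are the closest sharp results. They concern unweighted data and exact coincidences. We obtain the same order for a continuum of scales at once and determine how importance weights change it. Our minimax lower bound combines their heavy-atom construction with the rare-value construction for heavy-tailed means (Devroye et al., 2016).

**Uniformity over bandwidths.** Off-diagonal estimators of integrated squared densities are classical (Bickel and Ritov, 1988; Giné and Nickl, 2008). Giné and Mason (2008) study density functionals uniformly in the bandwidth. Sriperumbudur (2016) gives additive root-$n$ bounds for kernel discrepancies over families of Euclidean kernels. An additive root-$n$ bound on $1/\mathrm{gESS}$ is informative only when $N\ll\sqrt n$. Our relative bounds extend to $N\ll n^2$ and allow singular targets. We use the peeling method for ratio-type processes (Giné and Koltchinskii, 2006) and decoupling (de la Peña and Giné, 1999).

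**Unbounded importance weights.** Agapiou et al. (2017), Chatterjee and Diaconis (2018), and Deligiannidis et al. (2024) analyze importance sampling for linear functionals. The profile is quadratic, and its kernel becomes singular at small times. As a result, the tail exponent and the resolution interact.

**Monotone overlaps.** Normalized heat kernels increase with time on flat tori (Regev and Stephens-Davidowitz, 2017) and Abelian Cayley graphs (Price, 2016). This fails on some other Cayley graphs (Regev and Shinkar, 2016). Our general argument needs only bounded variation in time.

## 3 OFF-DIAGONAL PROFILES

We assume that $\mathcal M$ is connected and has no boundary. Let $d$ be geodesic distance, $\nu$ normalized volume, and $k_t$ the kernel of $e^{t\Delta}$ with respect to $\nu$. Unless stated otherwise, $c$, $C$, and the constants in $\asymp$ are positive and depend only on $\mathcal M$.

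Following You and Cho (2026), set

$$
s_t(x,y)=\frac{k_{2t}(x,y)}{\sqrt{k_{2t}(x,x)k_{2t}(y,y)}}\in(0,1].
$$

The population entropy profile and population gESS are

$$
D_P(t)=\log\iint k_{2t}\,dP\,dP,\qquad N_P(t)=\Big(\iint s_t\,dP\,dP\Big)^{-1}.
$$

Substituting $\widehat P_w$ for $P$ gives the plug-in profiles $\widehat D(t)$ and $\mathrm{gESS}_w(t)$. Ordinary effective sample size is $\mathrm{ESS}(w)=1/\sum_iw_i^2$.

**Definition 1 (Off-diagonal profiles).** For $t>0$, let

$$
\widetilde D(t)=\log\sum_{i\ne j}w_iw_jk_{2t}(X_i,X_j),\qquad
\frac1{\widetilde N(t)}=\frac1{\mathrm{gESS}_w(t)}-\frac1{\mathrm{ESS}(w)}.
$$

Both quantities come from the usual Gram matrices with their diagonals deleted. They require $\rho$ only up to a constant factor. We measure their error by

$$
\widetilde{\mathcal E}(\tau)=\sup_{t\ge\tau}\max\Big\{|\widetilde D(t)-D_P(t)|,\ \Big|\log\frac{\widetilde N(t)}{N_P(t)}\Big|\Big\}.
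$$

The same loss for the plug-in profiles is $\widehat{\mathcal E}(\tau)$. A loss is infinite when its estimator is undefined.

The two profiles can be treated together. Let $h_t$ denote either $s_t$ or $\kappa_t=(1\wedge t)^{m/2}k_{2t}$, and write

$$
\Gamma(t)=\iint h_t\,dP\,dP,\qquad \widetilde\Gamma(t)=\sum_{i\ne j}w_iw_jh_t(X_i,X_j).
$$

Each error in $\widetilde{\mathcal E}$ has the form $|\log(\widetilde\Gamma/\Gamma)|$. For a locally absolutely continuous function $g$ on an interval $I$, put $\|g\|_{BV(I)}=\sup_I|g|+\int_I|g'|$.

**Proposition 2 (Variation envelope).** *There are continuous symmetric kernels $H_t$, nondecreasing in $t$, such that for both choices of $h$, every $P$, and every $t>0$,*

$$
\|h_\cdot(x,y)\|_{BV((0,t])}\le H_t(x,y)\le C, \tag{2}
$$

$$
\iint H_t\,dP\,dP\asymp\Gamma(t)\asymp\frac1{N_P(t)},\qquad
\sup_x\int H_t(x,y)\,dP(y)\le\frac{C}{\sqrt{N_P(t)}}. \tag{3}
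$$

*Moreover, $N_P(t)\le C(1\wedge t)^{-m/2}$, and $P=\nu$ attains this order.*

Thus the variation accumulated over all times below $t$ is, on average, no larger in order than the overlap at time $t$. This allows us to group scales by the size of $N_P(t)$. A group may be arbitrarily long, but it has the statistical cost of one scale.

## 4 WEIGHTED CONSISTENCY

Assume that $\|\rho\|_{L^p(Q)}\le K$ for some $p\in(1,\infty]$. Necessarily $K\ge1$. Define

$$
q=\frac p{p-1},\qquad r=\min(p,2),\qquad \beta=1-\frac1r=\min\Big(\frac12,\frac1q\Big),\qquad n_a=\|a\|_r^{-1/\beta},
$$

with $q=1$ when $p=\infty$. If $a_i=1/n$, then $n_a=n$. If $p\ge2$, then $n_a=\mathrm{ESS}(a)$.

For high confidence we use the standard median device. Given $0<\delta\le1/16$, let $\ell$ be the least odd integer with $\ell\ge8\log(1/\delta)$. Form $\ell$ disjoint subsamples of size $\lfloor n/\ell\rfloor$. Compute the off-diagonal profiles on each, with equal $a_i$, and take pointwise medians. Let $\mathcal E^{\rm med}(\tau)$ be the resulting loss, and put

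$$
\eta_\delta(N)=\Big\{\frac{K^qN^{q/2}\log(1/\delta)}n\Big\}^{\beta}.
$$

**Theorem 3 (Relative error at all scales).** *Let $\tau>0$, and set*

$$
\eta=\Big\{\frac{K^qN_P(\tau)^{q/2}}{n_a}\Big\}^{\beta},\qquad
\vartheta=N_P(\tau)\Big(\frac{K^q}{n_a}\Big)^{2\beta}.
$$

*For every $0<u\le1$,*

$$
\Pr\{\widetilde{\mathcal E}(\tau)>u\}\le(C\eta/u)^r, \tag{4}
$$

$$
\Pr\{\widehat{\mathcal E}(\tau)>u\}\le(C\eta/u)^r+(C\vartheta/u)^{r/2}. \tag{5}
$$

*If $N_P(\tau)\le N$ and $\eta_\delta(N)\le c$, then*

$$
\Pr\{\mathcal E^{\rm med}(\tau)>C\eta_\delta(N)\}\le\delta. \tag{6}
$$

None of the estimators uses $p$, $K$, or $N$. At a fixed $\tau=t_0$, (5) already strengthens both sampling statements of You and Cho (2026), for their own estimator. The rate becomes $\sqrt{S_n}$ for deterministic weights. For importance sampling it is $n^{-1/2}$ when $\rho\in L^2(Q)$, and $n^{-(1-1/p)}$ when $1<p<2$. These rates hold on all of $[t_0,\infty)$. They also hold for the unlogged profile, because $e^{D_P}$ is bounded there.

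The next result shows that (6) cannot be improved. It applies even to estimators that know $Q$, observe the normalized ratios, and target a single scale.

**Theorem 4 (Minimax lower bound).** *There is $N_0=N_0(\mathcal M)$ with the following property. Let $p\in(1,\infty]$, $K\ge8$, $N_0\le N\le\tau^{-m/2}$, $0<\delta\le1/16$, and $n\ge1$. There is a proposal $Q$ such that, for every estimator $T$ based on $(X_i,\rho(X_i))_{i\le n}$, some target $P$ satisfies $\|\rho\|_{L^p(Q)}\le K$, $N_P(\tau)\le N$, and*

$$
\Pr\big[\,|T-D_P(\tau)|\ge c\min\{1,\eta_\delta(N)\}\,\big]>\delta.
$$

*The same statement holds with $\log N_P(\tau)$ in place of $D_P(\tau)$.*

By Proposition 2, this range of $N$ extends to the largest possible order. Whenever $\eta_\delta(N)$ is small, it is therefore the minimax error, up to constants depending only on $\mathcal M$. In the minimax sense, estimating the whole profile on $[\tau,\infty)$ is no harder than estimating its value at $\tau$.

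## 5 ASYMPTOTIC INTERPRETATION

We now let the cutoff decrease with the sample size. We first consider the worst case over targets and proposals, and then individual targets.

### 5.1 The finest estimable scale

**Corollary 5 (Resolution limits).** *Fix $p>1$ and $K\ge8$. Let $a_i=1/n$ and $\tau_n\to0$. Call an estimator consistent if its loss on $[\tau_n,\infty)$ tends to zero in probability, uniformly over pairs $(P,Q)$ with $\|\rho\|_{L^p(Q)}\le K$.*

*A consistent estimator exists if and only if $n\tau_n^{mq/4}\to\infty$. In that case the off-diagonal estimator is consistent. The plug-in estimator is consistent if and only if $n\tau_n^{m\max(q,2)/4}\to\infty$.*

The critical diffusion times are as follows.

| Ratio | Plug-in | Off-diagonal (optimal) |
|---|---|---|
| $1<p\le2$ | $n^{-4(p-1)/(mp)}$ | $n^{-4(p-1)/(mp)}$ |
| $2<p<\infty$ | $n^{-2/m}$ | $n^{-4(p-1)/(mp)}$ |
| bounded | $n^{-2/m}$ | $n^{-4/m}$ |

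On $S^2$ with bounded ratios, deleting the diagonal improves the angular resolution $\sqrt{8t}$ from order $n^{-1/2}$ to order $n^{-1}$.

### 5.2 Thresholds for a given target

Under direct sampling, the thresholds are determined by the population gESS at every target.

**Theorem 6 (Target-specific thresholds).** *Consider direct sampling.*

*(i) Let $P_n$ and $\tau_n>0$ be arbitrary, and let the deterministic weights satisfy $S_n\to0$. The following are equivalent:*

$$
\widehat{\mathcal E}(\tau_n)\xrightarrow{\ \Pr\ }0,\qquad
S_nN_{P_n}(\tau_n)\to0,\qquad
\frac{\mathrm{gESS}_w(\tau_n)}{\mathrm{ESS}(w)}\xrightarrow{\ \Pr\ }0.
$$

*The weaker condition $S_n^2N_{P_n}(\tau_n)\to0$ implies $\widetilde{\mathcal E}(\tau_n)\to0$ in probability.*

*(ii) Let $P$ be any target with $N_P(\tau)\ge Cn^2$. For every estimator $T(X_1,\dots,X_n)$ there is a probability measure $P'$ with $P/3\le P'\le3P$ such that, under sampling from $P'$,*

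$$
\Pr\{|T-D_{P'}(\tau)|\ge c\}\ge c.
$$

*The same holds for $\log N_{P'}(\tau)$.*

Part (i) gives an observable criterion. The plug-in profile is consistent precisely down to scales where gESS is a vanishing fraction of ESS. The off-diagonal profile remains accurate until the population gESS approaches $\mathrm{ESS}^2$. For equal weights, part (ii) shows that no estimator goes further, even in a bounded-ratio neighborhood of the target.

### 5.3 Bounded densities

The hard targets in Theorem 4 have a concentrated component. Bounded densities give a faster rate, with a constant that is independent of the manifold.

**Proposition 7 (Bounded densities).** *Suppose $Q\le\Lambda\nu$ and $\rho\le K$. Let $S=\|a\|_2^2$ and $\Theta(\tau)=\iint k_{2\tau}^2\,d\nu\,d\nu$. There is an absolute constant $C$ such that, for $0<u\le1$,*

$$
\Pr\Big\{\sup_{t\ge\tau}|\widetilde D(t)-D_P(t)|>u\Big\}\le\frac{C(K\Lambda)^4\{S+S^2\Theta(\tau)\}}{u^2}.
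$$

Since $\Theta(\tau)=\int k_{4\tau}(x,x)\,d\nu(x)=O(\tau^{-m/2})$ as $\tau\downarrow0$, the root-$n$ rate persists down to $\tau=n^{-2/m}$. At that scale, the plug-in profile is inconsistent even for uniform data.

## 6 SPHERICAL SPECIALIZATION

The general constants come from packing estimates and may grow rapidly with dimension. This matters for normalized embeddings, which lie on high-dimensional spheres. There the dependence disappears.

**Corollary 8 (Dimension-free constants).** *Let $\mathcal M$ be a round sphere, a flat torus, or a finite Riemannian product of such spaces. Then Theorem 3 holds with absolute constants.*

On these spaces the upper bounds depend on geometry only through $N_P(\tau)$. For spheres, the proof uses the total positivity theorem of Karlin and McGregor (1959).

## 7 CONFIDENCE BANDS

Fix $P$ and $Q$ with $\rho\in L^p(Q)$ for some $p\ge2$, and take $a_i=1/n$. Choose $N_n\to\infty$ with $N_n^{q/2}=o(n)$. Define a data-driven set of scales and a width function by

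$$
\mathcal T_n=\{t>0:\widetilde N(u)\le N_n\text{ for all }u\ge t\},\qquad \omega(x)=x^{q/4}\log(ex).
$$

We use a self-normalized form of the jackknife multiplier bootstrap of Chen and Kato (2020). For independent standard normal multipliers $\xi_i$, let

$$
T_n^*=\sup_{t\in\mathcal T_n}\frac2{\omega(\widetilde N(t))}
\Bigg|\sum_i\xi_iw_i\Bigg\{\frac{\sum_{j\ne i}w_jh_t(X_i,X_j)}{\widetilde\Gamma(t)}-1\Bigg\}\Bigg|.
$$

For $0<\alpha<1$, let $\widehat c_\alpha$ be the conditional $(1-\alpha)$-quantile of $T_n^*$ given the data.

**Theorem 9 (Simultaneous bands).** *Suppose that $x\mapsto\int h_t(x,y)\,dP(y)$ is not $P$-almost surely constant for at least one $t$. Then $\widehat c_\alpha=O_p(n^{-1/2})$ and*

$$
\Pr\big\{|\log\widetilde\Gamma(t)-\log\Gamma(t)|\le\widehat c_\alpha\,\omega(\widetilde N(t))\text{ for all }t\in\mathcal T_n\big\}\to1-\alpha.
$$

*With probability tending to one, $\mathcal T_n$ contains every $t$ with $\sup_{u\ge t}N_P(u)\le N_n/2$.*

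Taking $h=\kappa$ gives a band for $D_P$, and taking $h=s$ gives a band for $\log N_P$. The condition on $N_n$ is the consistency threshold of Theorems 3 and 4. At each scale, the width is at most of the order of the minimax rate times $\log\{eN_P(t)\}$.

## 8 DISCUSSION

The population gESS is both a summary of the target and the parameter that governs how hard its profile is to estimate. At fixed accuracy and confidence, the required sample size scales as $(K\sqrt N)^q$. For $p\le2$, the tails are the limiting factor and the plug-in estimator reaches the optimal resolution. For $p>2$, self-overlap limits the plug-in estimator first, and subtracting $1/\mathrm{ESS}$ removes that limit.

Some restrictions remain. The minimax lower bound assumes $K\ge8$ and $N\ge N_0$. The confidence bands are asymptotic for a fixed pair $(P,Q)$, require a second moment, and exclude degenerate cases such as the entropy profile of $\nu$. All results assume independent draws. Resampled particles and Markov chain output contain close pairs caused by dependence, and would require a different correction.

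## REFERENCES

Acharya, J., Orlitsky, A., Suresh, A. T., and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inform. Theory*, 63:38–56.

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.*, 32:405–431.

Berline, N., Getzler, E., and Vergne, M. (1992). *Heat Kernels and Dirac Operators*. Springer.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A*, 50:381–393.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, 28:1099–1135.

Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. *Probab. Theory Related Fields*, 176:1097–1163.

Davydov, Y. A., Lifshits, M. A., and Smorodina, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. AMS.

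de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*, 44:2695–2725.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 34:1143–1216.

Giné, E. and Mason, D. M. (2008). Uniform in bandwidth estimation of integral functionals of the density function. *Scand. J. Statist.*, 35:739–761.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli*, 14:47–61.

Grigor'yan, A. (1995). Upper bounds of derivatives of the heat kernel on an arbitrary complete manifold. *J. Funct. Anal.*, 127:363–389.

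Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.*, 9:1141–1164.

Leinster, T. and Cobbold, C. A. (2012). Measuring diversity: the importance of species similarity. *Ecology*, 93:477–489.

Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 156:153–201.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 54:4750–4755.

Price, T. M. (2016). An inequality for the heat kernel on an Abelian Cayley graph. arXiv:1612.07306.

Regev, O. and Shinkar, I. (2016). A counterexample to monotonicity of relative mass in random walks. *Electron. Commun. Probab.*, 21, no. 8.

Regev, O. and Stephens-Davidowitz, N. (2017). An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 31:749–757.

Simpson, E. H. (1949). Measurement of diversity. *Nature*, 163:688.

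Skórski, M. (2020). Concentration bounds for the collision estimator. arXiv:2006.07366.

Skórski, M. (2026). Birthday estimators are uniformly optimal for Rényi entropy. arXiv:2610.28581.

Sriperumbudur, B. (2016). On the optimal estimation of probability measures in weak and strong topologies. *Bernoulli*, 22:1839–1893.

Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

You, K. and Cho, B. (2026). Heat-kernel entropy profiles and geometric effective sample size for weighted measures on manifolds. arXiv preprint, July 2026.

## A PROOFS

### A.1 Proof of Proposition 2

Write $d=d(x,y)$. We use three standard facts.

* For $0<t\le1$, we have $\kappa_t+t|\partial_t\kappa_t|\le Ce^{-cd^2/t}$, and $\kappa_t\ge c$ when $d\le\sqrt t$. These are the Gaussian bounds for the heat kernel and its time derivative (Li and Yau, 1986; Grigor'yan, 1995).
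* For $0<t\le1$, we have $\kappa_t=e^{-d^2/(8t)}\Phi(t,x,y)+R(t,x,y)$, where $\Phi$, $\partial_t\Phi$, and $\partial_tR$ are uniformly bounded. This is the differentiable parametrix expansion, taken to sufficiently high order (Berline et al., 1992, Theorem 2.30).
* For $t\ge1$, we have $c\le k_{2t}\le C$ and $|\partial_tk_{2t}|\le Ce^{-ct}$. This follows from positivity and the spectral gap.

The function $e^{-d^2/(8t)}$ is monotone in $t$ and bounded by one. The last two facts therefore give $\|\kappa_\cdot(x,y)\|_{BV((0,\infty))}\le C$. If $t\le\min(1,d^2)$, the first fact gives

$$
\int_0^t|\partial_u\kappa_u|\,du\le C\int_{d^2/t}^\infty e^{-cv}\,\frac{dv}v\le Ce^{-cd^2/t}.
$$

For all other $t$, the ratio $d^2/t$ is at most $\max\{1,\operatorname{diam}(\mathcal M)^2\}$. Hence $\|\kappa_\cdot(x,y)\|_{BV((0,t])}\le Ce^{-cd^2/t}$ for every $t>0$.

Next, $s_t(x,y)=\kappa_t(x,y)\kappa_t(x,x)^{-1/2}\kappa_t(y,y)^{-1/2}$. The last two factors have bounded $BV$ norm because $\kappa_t(x,x)\ge c$. The $BV$ norm is submultiplicative. Thus (2) holds for both kernels with $H_t=Ce^{-cd^2/t}$. We have also shown that

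$$
s_t\asymp\kappa_t,\qquad h_t(x,y)\ge c\quad\text{if }d(x,y)\le\sqrt t. \tag{7}
$$

Fix $t$. Partition $\mathcal M$ into the Voronoi cells $B_l$ of a maximal $(\sqrt t/2)$-separated set. Each cell has diameter at most $\sqrt t$. A ball of radius $u$ has volume comparable to $(1\wedge u)^m$. Hence a ball of radius $v\sqrt t$ meets at most $C(1+v)^m$ cells. It follows that the symmetric matrix $H_{ll'}=\sup_{B_l\times B_{l'}}H_t$ has row sums at most $C$.

Put $\chi_t=\sum_lP(B_l)^2$. By (7) and the inequality $2xy\le x^2+y^2$,

$$
c\chi_t\le\Gamma(t)\le\iint H_t\,dP\,dP\le\sum_{l,l'}H_{ll'}P(B_l)P(B_{l'})\le C\chi_t. \tag{8}
$$

Also, $\int H_t(x,y)\,dP(y)\le C\max_lP(B_l)\le C\sqrt{\chi_t}$. Taking $h=s$ in (8) gives $\chi_t\asymp1/N_P(t)$, which proves (3).

Finally, $\iint k_{2t}\,dP\,dP$ is the squared $L^2(\nu)$ norm of a probability density. It is at least one, with equality for $P=\nu$. The last assertion follows from (3) with $h=\kappa$. ∎

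### A.2 A maximal inequality

Let $Y,Y',Y_1,\dots,Y_n$ be independent and identically distributed. For a kernel $g$, not necessarily symmetric, write

$$
g^\circ(y,y')=g(y,y')-\mathbb Eg(y,Y')-\mathbb Eg(Y,y')+\mathbb Eg(Y,Y').
$$

For a random variable, $\|\cdot\|_r$ denotes its $L^r$ norm.

**Lemma 10.** *Let $1\le r\le2$, $b\in\mathbb R^n$, and let $I$ be an interval. If $\|g_\cdot(y)\|_{BV(I)}\le F(y)$, then*

$$
\Big\|\sup_{t\in I}\Big|\sum_ib_i\{g_t(Y_i)-\mathbb Eg_t(Y)\}\Big|\Big\|_r\le C\|b\|_r\|F(Y)\|_r.
$$

*If $\|g_\cdot(y,y')\|_{BV(I)}\le F(y,y')$, then*

$$
\Big\|\sup_{t\in I}\Big|\sum_{i\ne j}b_ib_jg_t^\circ(Y_i,Y_j)\Big|\Big\|_r\le C\|b\|_r^2\|F(Y,Y')\|_r.
$$

*The constant $C$ is absolute.*

*Proof.* By monotone convergence, we may take $I=[t_0,t_1]$. Let $\epsilon_i,\epsilon_j'$ be independent uniform signs, and let $(Y_j')$ be an independent copy of the sample. The two left sides are bounded, respectively, by absolute multiples of

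$$
\Big\|\sup_t\Big|\sum_i\epsilon_ib_ig_t(Y_i)\Big|\Big\|_r
\quad\text{and}\quad
\Big\|\sup_t\Big|\sum_{i\ne j}\epsilon_i\epsilon_j'b_ib_jg_t(Y_i,Y_j')\Big|\Big\|_r. \tag{9}
$$

The first bound is symmetrization. For the second, the decoupling inequality replaces $(Y_i,Y_j)$ by $(Y_i,Y_j')$ at the cost of an absolute factor. It holds for Banach-valued kernels that depend on $(i,j)$ (de la Peña and Giné, 1999, Theorem 3.1.1). Conditional symmetrization in each sample then removes the two centerings.

Condition on the samples. Both processes in (9) have the form $R(t)=\sum_e\zeta_ec_e(t)$. Here the $\zeta_e$ are distinct products of at most two signs. The coefficients satisfy $\|c_e\|_{BV(I)}\le F_e$, where $F_e=|b_i|F(Y_i)$ or $F_e=|b_ib_j|F(Y_i,Y_j')$. Define

$$
V(t)=\sum_eF_e\int_{t_0}^t|c_e'|,\qquad\Sigma^2=\sum_eF_e^2.
$$

Then $V$ is continuous and nondecreasing, $V(t_1)\le\Sigma^2$, and

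$$
\sum_e\{c_e(t)-c_e(u)\}^2\le|V(t)-V(u)|.
$$

In particular, $R(t)$ is a continuous function of $V(t)$.

Bonami's inequality states that $\|\cdot\|_4\le3\|\cdot\|_2$ for polynomials of degree at most two in independent signs. Thus $\|R(t)-R(u)\|_4\le3|V(t)-V(u)|^{1/2}$. Divide $[0,V(t_1)]$ into $2^k$ equal intervals. The largest of the corresponding increments of $R$ has $L^4$ norm at most $3\cdot2^{k/4}2^{-k/2}\Sigma$. Summing over $k\ge0$ and adding $\|R(t_0)\|_4\le3\Sigma$ gives $\|\sup_t|R(t)|\|_4\le C\Sigma$.

Since $r\le2$, we have $\Sigma^r\le\sum_eF_e^r$. Taking expectations over the samples proves both bounds. ∎

### A.3 Proof of Theorem 3

Fix one choice of $h$. A union bound covers both at the end. Write $\rho_i=\rho(X_i)$ and

$$
Z=\sum_ia_i\rho_i,\qquad f_t(x)=\int h_t(x,y)\,dP(y),\qquad g_t(x,y)=\rho(x)\rho(y)h_t(x,y).
$$

Then $\widetilde\Gamma=U/Z^2$, where $U(t)=\sum_{i\ne j}a_ia_jg_t(X_i,X_j)$. The Hoeffding decomposition is

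$$
U=(1-\|a\|_2^2)\Gamma+2L+W, \tag{10}
$$

with

$$
L(t)=\sum_ia_i(1-a_i)\{\rho_if_t(X_i)-\Gamma(t)\},\qquad
W(t)=\sum_{i\ne j}a_ia_jg_t^\circ(X_i,X_j).
$$

*Grouping the scales.* Let $C_0$ be the upper bound in (2). For $j\ge0$, define

$$
I_j=\Big\{t>0:\ C_02^{-j-1}<\iint H_t\,dP\,dP\le C_02^{-j}\Big\}.
$$

Since $H_t$ is monotone, these sets are intervals that partition $(0,\infty)$. We ignore empty ones. On $I_j$, we have $\Gamma\asymp2^{-j}$ and $N_P\asymp2^j$. The kernel $H^{(j)}=\sup_{t\in I_j}H_t$ bounds $\|h_\cdot\|_{BV(I_j)}$. By (3) and monotone convergence,

$$
H^{(j)}\le C,\qquad\iint H^{(j)}\,dP\,dP\le C2^{-j},\qquad\sup_x\int H^{(j)}(x,y)\,dP(y)\le C2^{-j/2}.
$$

*Moments of the envelopes.* The $BV(I_j)$ norms of $\rho f_t$ and $g_t$ are bounded by

$$
F_1(x)=\rho(x)\int H^{(j)}(x,y)\,dP(y),\qquad F_2(x,y)=\rho(x)\rho(y)H^{(j)}(x,y).
$$

Under $Q$ and $Q\otimes Q$, respectively,

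$$
\|F_1\|_1=\|F_2\|_1\le C2^{-j},\qquad\|F_1\|_p\le CK2^{-j/2},\qquad\|F_2\|_p\le CK^2.
$$

Set $\lambda=q\beta\in[1/2,1]$, so that $1/r=(1-\lambda)+\lambda/p$. Hölder's inequality gives $\|F\|_r\le\|F\|_1^{1-\lambda}\|F\|_p^\lambda$. Hence

$$
\|F_1\|_r\le C2^{-j}(K2^{j/2})^\lambda,\qquad
\|F_2\|_r\le C2^{-j}(K2^{j/2})^{2\lambda},\qquad
\|\rho\|_r\le K^\lambda. \tag{11}
$$

Put $\eta_j=\|a\|_r(K2^{j/2})^\lambda$. Lemma 10 now yields

$$
\Big\|\sup_{I_j}\frac{|L|}\Gamma\Big\|_r\le C\eta_j,\qquad
\Big\|\sup_{I_j}\frac{|W|}\Gamma\Big\|_r\le C\eta_j^2,\qquad
\|Z-1\|_r\le C\eta_0. \tag{12}
$$

*Summation.* We have $\eta_{j+1}/\eta_j\ge2^{1/4}$ and $\|a\|_2^2\le\eta_0^2$. Therefore, for every $J$,

$$
\Big\|\,|Z-1|+\sup_{I_0\cup\dots\cup I_J}\Big|\frac U\Gamma-1\Big|\,\Big\|_r\le C(\eta_J+\eta_J^2). \tag{13}
$$

Choose $J$ with $\tau\in I_J$. Then $[\tau,\infty)\subset I_0\cup\dots\cup I_J$ and $\eta_J\le C\eta$. We may assume $\eta\le1$, since (4) and (5) are otherwise trivial. By Markov's inequality, the random variable in (13) is at most $u/8$ outside an event of probability $(C\eta/u)^r$. In that case,

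$$
\sup_{t\ge\tau}|\log(\widetilde\Gamma/\Gamma)|\le\sup_{t\ge\tau}|\log(U/\Gamma)|+2|\log Z|\le u/2.
$$

This proves (4).

*The diagonal.* Let $\widehat\Gamma$ be the plug-in version of $\Gamma$. On the same event, for $t\ge\tau$,

$$
0\le\frac{\widehat\Gamma(t)-\widetilde\Gamma(t)}{\Gamma(t)}\le CN_P(\tau)\sum_ia_i^2\rho_i^2.
$$

Moreover, $\mathbb E(\sum_ia_i^2\rho_i^2)^{r/2}\le\sum_ia_i^r\,\mathbb E\rho_i^r\le\eta_0^r$, and $\vartheta=N_P(\tau)\eta_0^2$. A second application of Markov's inequality proves (5).

*The median.* We have $\ell\le9\log(1/\delta)$. Since $K,N\ge1$ and $\beta\le1/2$, the condition $\eta_\delta(N)\le c$ implies $n\ge2\ell$ for small $c$. The value of $\eta$ for one subsample is then at most $18^\beta\eta_\delta(N)$. By (4), each subsample has loss at most $C\eta_\delta(N)$ with probability at least $3/4$. Hoeffding's inequality shows that a majority do so with probability at least $1-e^{-\ell/8}\ge1-\delta$. On this event, the medians satisfy the same bound at every $t\ge\tau$. This proves (6). ∎

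### A.4 Proof of Theorem 4

It suffices to prove the bound for $\log\Gamma(\tau)$, with either choice of $h$. Write $\langle\mu,\mu'\rangle=\iint h_\tau\,d\mu\,d\mu'$ and $\varepsilon=\min\{1,\eta_\delta(N)\}$.

*A family of targets.* Let $B$ be a ball of radius $\sqrt\tau/2$. For large $N_0$, we have $\tau\le1$ and $\nu(B)\le1/2$. Let $\sigma$ and $\mu$ be $\nu$ conditioned on $B$ and $B^c$. Set $Q=(\sigma+\mu)/2$.

By (2) and (7), $\langle\sigma,\sigma\rangle\asymp1$. Since $h_\tau\le C\tau^{m/2}k_{2\tau}$ and $\mu\le2\nu$, both $\langle\sigma,\mu\rangle$ and $\langle\mu,\mu\rangle$ lie in $[0,C/N]$. For $x\in[0,1]$, put $P_x=x\sigma+(1-x)\mu$ and $\gamma(x)=\langle P_x,P_x\rangle$. Then

$$
cx^2\le\gamma(x)\le C(x^2+1/N),\qquad\gamma'(x)\ge cx-C/N.
$$

Take $x_*=C_1/\sqrt N$ with $C_1\ge1$ large, and then take $N_0$ large. We obtain $x_*\le1/4$ and, for both kernels,

$$
\gamma(x)\ge2/N,\qquad(\log\gamma)'(x)\ge c\sqrt N\qquad(x_*\le x\le2x_*). \tag{14}
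$$

*Two laws with random ratios.* Set

$$
(b,\zeta)=\Big(\frac1{2\sqrt N},\frac\varepsilon8\Big)\ \text{ if }p\ge2,\qquad
(b,\zeta)=\Big(\frac\varepsilon{2\sqrt N},\frac18\Big)\ \text{ if }p<2.
$$

Let $v=(2b/K)^q\le1/8$, $v_0=v(1-\zeta)/2$, and $v_1=v(1+\zeta)/2$. In both cases,

$$
b\zeta=\frac\varepsilon{16\sqrt N},\qquad
nv\zeta^2=\frac{n\,\varepsilon^{1/\beta}}{64(K\sqrt N)^q}\le\frac{\log(1/\delta)}{64}. \tag{15}
$$

For $k\in\{0,1\}$, let $\Pi_k$ be the following mixture law of a pair $(X,R)$.

| Law of $X$ | Value of $R$ | Probability |
|---|---|---|
| $\sigma$ | $4x_*$ | $1/4$ |
| $\sigma$ | $b/v$ | $v_k$ |
| $\sigma$ | $0$ | $1/4-v_k$ |
| $\mu$ | $4(1-x_*-b)$ | $1/4$ |
| $\mu$ | $b/v$ | $v_{1-k}$ |
| $\mu$ | $0$ | $1/4-v_{1-k}$ |

Under either law, $X\sim Q$, $\mathbb ER=1$, and

$$
\|R\|_p\le4+bv^{-1/q}=4+K/2\le K.
$$

The measure $\mathbb E[R\,\mathbf 1\{X\in\cdot\}]$ equals $P_{x_k}$, where $x_k=x_*+bv_k/v\in[x_*,2x_*]$. Since $x_1-x_0=b\zeta$, (14) and (15) give

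$$
\log\gamma(x_1)-\log\gamma(x_0)\ge c\varepsilon. \tag{16}
$$

Four of the mixture probabilities change with $k$. Each changes by $v\zeta$ and is at least $v/4$. Thus $\mathrm{KL}(\Pi_1\|\Pi_0)\le\chi^2(\Pi_1\|\Pi_0)\le16v\zeta^2$. The Bretagnolle–Huber inequality bounds the sum of the two errors of any test from below by $\tfrac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). By (15), every test between $\Pi_0^{\otimes n}$ and $\Pi_1^{\otimes n}$ has an error probability of at least $\tfrac14\delta^{1/4}\ge2\delta$.

*Making the ratio a function of location.* Partition $B$ and $B^c$ into finitely many Borel cells of small diameter and small $Q$-mass. Null cells may be ignored. Since $Q$ is nonatomic, each cell $E$ admits a measurable map $u_E:E\to[0,1)$ that is uniform under $Q(\cdot\mid E)$. Let $\phi_{k,E}$ be the quantile function of $R$ given $X\in E$ under $\Pi_k$. For a vector of shifts $\theta=(\theta_E)$, define

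$$
\rho_{k,\theta}(x)=\phi_{k,E}\big((u_E(x)+\theta_E)\bmod1\big),\qquad x\in E.
$$

For every $\theta$, this function has the same conditional law as $R$ on each cell. It is therefore a probability density with respect to $Q$, with $L^p(Q)$ norm at most $K$. The target $P_{k,\theta}=\rho_{k,\theta}Q$ gives each cell the same mass as $P_{x_k}$.

The kernel $h_\tau$ is uniformly continuous. Hence $\langle P_{k,\theta},P_{k,\theta}\rangle\to\gamma(x_k)$ as the mesh decreases, uniformly in $\theta$. For a fine partition, (14) gives $N_{P_{k,\theta}}(\tau)\le N$. The two families of values of $\log\Gamma(\tau)$ are then separated by at least half the gap in (16).

Draw the shifts independently and uniformly. Given sample locations in distinct cells, the observed ratios are independent and have the conditional laws prescribed by $\Pi_k$. The averaged law of the data is therefore within total variation $n^2\max_EQ(E)$ of $\Pi_k^{\otimes n}$. Make this quantity smaller than $\delta$.

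An estimator defines a test by comparison with the midpoint of the gap. Under one of the averaged laws, this test errs with probability greater than $\delta$. The same is then true for some fixed $\theta$, which gives the required target. ∎

### A.5 Proof of Theorem 6 and Corollary 5

For part (i), write $N=N_{P_n}(\tau_n)$ and evaluate all profiles at $\tau_n$. Apply Theorem 3 with $p=\infty$ and $K=1$. Then $\eta^2=S_n\sqrt N$ and $\vartheta=S_nN$. This proves the off-diagonal assertion. It also shows that $S_nN\to0$ implies the other two conditions.

Conversely, $\mathbb E[1/\mathrm{gESS}_w]\le S_n+1/N$, so

$$
\mathbb E[\mathrm{ESS}(w)/\mathrm{gESS}_w]\le1+1/(S_nN).
$$

The third condition makes the left side diverge, and hence implies $S_nN\to0$. Suppose instead that $\widehat{\mathcal E}(\tau_n)\to0$ in probability. Since $\mathrm{gESS}_w\le1/S_n$, the sequence $S_nN$ is bounded. Therefore $S_n^2N\to0$, and $\widetilde N/N\to1$ in probability. The identity $S_nN=N/\mathrm{gESS}_w-N/\widetilde N$ now gives $S_nN\to0$.

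For part (ii), we use a random-sign perturbation, as in uniformity testing (Paninski, 2008). Take the cells $B_l$ of Section A.1 at time $\tau$, and write $\chi=\chi_\tau$. By (8), $n^2\chi$ is as small as desired when the constant in the hypothesis is large. For independent signs $\epsilon_l$, set

$$
\phi=1+\epsilon_l/2\ \text{ on }B_l,\qquad z=\int\phi\,dP,\qquad P_\epsilon=\phi P/z.
$$

Then $P/3\le P_\epsilon\le3P$. The ratio $Y=\langle\phi P,\phi P\rangle/\langle P,P\rangle$ is at most $9/4$. By (7) and (8),

$$
\mathbb EY=1+\frac1{4\langle P,P\rangle}\sum_l\iint_{B_l\times B_l}h_\tau\,dP\,dP\ge1+c_1.
$$

Thus $\Pr\{Y\ge1+c_1/2\}\ge2c_1/9$. Also $\mathbb Ez=1$ and $\operatorname{Var}z=\chi/4$. For small $\chi$, there are consequently $c_2,c_3>0$ such that

$$
\Pr\big\{\log\langle P_\epsilon,P_\epsilon\rangle-\log\langle P,P\rangle>2c_2\big\}\ge c_3. \tag{17}
$$

We have $\mathbb E\prod_i\phi(x_i)\ge1$ for all $x_1,\dots,x_n$. We also have $\mathbb Ez^n\ge1$ and $\mathbb Ez^{2n}\le\mathbb Ee^{2n(z-1)}\le e^{n^2\chi/2}$. Comparing both measures below with $\mathbb E(\phi P)^{\otimes n}$ gives

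$$
\|\mathbb EP_\epsilon^{\otimes n}-P^{\otimes n}\|_{\rm TV}\le\mathbb E|1-z^n|+(\mathbb Ez^n-1)\le2(e^{n^2\chi/2}-1)^{1/2}\le c_3/4.
$$

Let $F=\{|T-\log\langle P,P\rangle|>c_2\}$. If $P^{\otimes n}(F)\ge c_3/4$, take $P'=P$. Otherwise $\mathbb EP_\epsilon^{\otimes n}(F)\le c_3/2$. Some sign vector in the event (17) then has $P_\epsilon^{\otimes n}(F)\le1/2$. Under this target, the error exceeds $c_2$ with probability at least $1/2$. This proves part (ii).

The sufficiency statements in Corollary 5 follow from (4), (5), and $N_P(\tau_n)\le C\tau_n^{-m/2}$. Here $\vartheta=\eta^2$ for $p\le2$, and $\vartheta=K^qN_P(\tau_n)/n$ for $p\ge2$. Theorem 4 with $N=\tau_n^{-m/2}$ and $\delta=1/16$ gives necessity for arbitrary estimators. For the plug-in estimator, Theorem 6(i) with $P=Q=\nu$ adds the necessary condition $n\tau_n^{m/2}\to\infty$. ∎

### A.6 Proof of Proposition 7

Use (10) with $k_{2t}$ in place of $h_t$, so that $\Gamma\ge1$. All constants in this proof are absolute.

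We first transfer from $Q$ to $\nu$. Let $\delta_i$ be independent Bernoulli variables with mean $1/\Lambda$, independent of the sample. Since $Q/\Lambda\le\nu$, there are independent $Y_i\sim\nu$ with $Y_i=X_i$ whenever $\delta_i=1$. For Banach-valued functions $G_i$,

$$
\Big\|\sum_i\epsilon_i\rho_iG_i(X_i)\Big\|_{L^2}
\le K\Lambda\Big\|\sum_i\epsilon_i\delta_iG_i(X_i)\Big\|_{L^2}
\le K\Lambda\Big\|\sum_i\epsilon_iG_i(Y_i)\Big\|_{L^2}.
$$

The first step uses the contraction principle and Jensen's inequality over $\delta_i$. The second uses contraction again.

Apply this once to the first expression in (9), and twice to the second. It remains to bound the suprema of

$$
\sum_i\epsilon_ia_i(1-a_i)f_t(Y_i)
\qquad\text{and}\qquad
\sum_{i\ne j}\epsilon_i\epsilon_j'a_ia_jk_{2t}(Y_i,Y_j').
$$

For fixed signs, both sums are heat flows in the sample variables. The first is the flow on $\mathcal M^n$, at time $2t$, of $\sum_i\epsilon_ia_i(1-a_i)(dP/d\nu)(y_i)$. The second is the flow on $\mathcal M^{2n}$, at time $t-\tau$, of its own value at $\tau$. This follows from the identity $e^{u(\Delta_x+\Delta_y)}k_{2\tau}=k_{2\tau+2u}$.

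Stein's maximal theorem states that $\|\sup_{u>0}|T_uF|\|_2\le C\|F\|_2$ for a symmetric Markov semigroup $(T_u)$, with $C$ absolute (Stein, 1970, Chapter III). Apply it on the product manifolds and average the squared norms over the signs. Since $\|dP/d\nu\|_{L^2(\nu)}^2\le K\Lambda$, we obtain

$$
\mathbb E\sup_{t\ge\tau}L^2\le C(K\Lambda)^3S,\qquad
\mathbb E\sup_{t\ge\tau}W^2\le C(K\Lambda)^4S^2\Theta(\tau).
$$

Finally, $\mathbb E(Z-1)^2\le KS$ and $S^2\le S$. Markov's inequality completes the proof, as after (13). ∎

### A.7 Proof of Corollary 8

We first show that $s_t(x,y)$ is nondecreasing in $t$. On a sphere, the angle between Brownian motion and a fixed pole is a strong Markov process on $[0,\pi]$ with continuous paths. Let $\bar k_t(\phi,\theta)$ be its continuous transition density with respect to the image $\bar\nu$ of $\nu$. For such processes, determinants of transition densities at ordered starting and ending points are nonnegative (Karlin and McGregor, 1959). In particular,

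$$
\bar k_t(0,0)\,\bar k_t(\phi,\theta)\ge\bar k_t(0,\theta)\,\bar k_t(\phi,0).
$$

Integrating against $\bar k_u(0,\phi)\,d\bar\nu(\phi)$ gives

$$
\frac{\bar k_{t+u}(0,\theta)}{\bar k_{t+u}(0,0)}\ge\frac{\bar k_t(0,\theta)}{\bar k_t(0,0)}.
$$

This is the claim, since $\bar k_t(0,\theta)$ is the heat kernel at angle $\theta$. For flat tori, the claim is a theorem of Regev and Stephens-Davidowitz (2017). It passes to products because $s_t$ factorizes.

These manifolds are homogeneous, so the two components of each loss coincide. We need only consider $h=s$. Monotonicity gives (2) with $H_t=2s_t\le2$, and $\iint H_t\,dP\,dP=2/N_P(t)$. Write $s_t(x,y)=\langle e_x,e_y\rangle_{L^2(\nu)}$, where $e_x=k_t(x,\cdot)/\|k_t(x,\cdot)\|_2$. The Cauchy–Schwarz inequality gives

$$
\int s_t(x,y)\,dP(y)\le\Big\|\int e_y\,dP(y)\Big\|_2=N_P(t)^{-1/2}.
$$

Thus (2) and (3) hold with absolute constants. Section A.3 uses the manifold only through these bounds and the monotonicity of $H_t$. ∎

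### A.8 Proof of Theorem 9

We keep the notation of Section A.3, with $r=2$. Constants may now depend on $K$. Put $\omega_t=\omega(N_P(t))$. On $I_j$, we have $\omega_t\asymp(j+1)2^{jq/4}$ and $\eta_j\asymp2^{jq/4}/\sqrt n$. Define

$$
\varphi_t=\frac{2\rho f_t}{\Gamma(t)\omega_t},\qquad\psi_t=\varphi_t-\frac{2\rho}{\omega_t}.
$$

Then $\mathbb E_Q\psi_t=0$. Write $\mathbb G_ng=n^{-1/2}\sum_i\{g(X_i)-\mathbb E_Qg\}$ and $\mathbb G_n^*g=n^{-1/2}\sum_i\xi_ig(X_i)$.

*The Gaussian limit.* Apply Lemma 10 and (11) to the variables $X_i$ and to the pairs $(X_i,\xi_i)$. Uniformly in $n$,

$$
\mathbb E\sup_{t\in I_j}\big(|\mathbb G_n\varphi_t|^2+|\mathbb G_n\psi_t|^2+|\mathbb G_n^*\varphi_t|^2+|\mathbb G_n^*\psi_t|^2\big)\le\frac C{(j+1)^2}. \tag{18}
$$

These bounds are summable. Hence all four processes have suprema of order $O_p(1)$ on $(0,\infty)$.

By (2), $f_t=f_t^+-f_t^-$, where $f_t^+=\int_0^t|\partial_uf_u|\,du$ and both terms are uniformly bounded and nondecreasing in $t$. Each class $\{\rho f_t^\pm\}$ is linearly ordered and has a square-integrable envelope. It is therefore VC-subgraph and $Q$-Donsker. On finitely many intervals $I_j$, the function $\psi_t$ is a linear combination of $\rho f_t^+$, $\rho f_t^-$, and $\rho$ with bounded coefficients. That part of the class is thus Donsker (van der Vaart and Wellner, 1996, Section 2.10). By (18), the remaining intervals contribute arbitrarily little, uniformly in $n$. So $\{\psi_t:t>0\}$ is Donsker.

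Consequently, $\sup_t|\mathbb G_n\psi_t|$ converges in law to the supremum norm $T_\infty$ of a tight centered Gaussian process. For a Donsker class, the Gaussian multiplier process has the same limit conditionally on the data, in probability (van der Vaart and Wellner, 1996, Theorem 2.9.6). The limit process is nonzero by hypothesis. Its norm therefore has a continuous distribution function (Davydov et al., 1998, Theorem 11.1).

*The set of scales.* Let $E_n=\{t:N_P(t)\le2N_n\}$. Then $E_n\subset I_0\cup\dots\cup I_{J_n}$ with $2^{J_n}\le CN_n$, so $\eta_{J_n}\to0$. By (13), the ratios $U/\Gamma$, $\widetilde N/N_P$, and $\omega(\widetilde N)/\omega_t$ tend to one in probability, uniformly on $E_n$. This proves the last assertion of the theorem. In particular, $\mathcal T_n$ contains any fixed finite union of the $I_j$ with probability tending to one.

Also $\mathcal T_n\subset E_n$ with probability tending to one. Indeed, $N_P$ is continuous and tends to one at infinity. If $N_P(t)>2N_n$, then $N_P(u)=2N_n$ for some $u>t$. On the event that $\widetilde N/N_P>1/2$ throughout $E_n$, this gives $\widetilde N(u)>N_n$, so $t\notin\mathcal T_n$.

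*Linearization.* Define

$$
U^*(t)=\frac1{n^2}\sum_{i\ne j}\xi_ig_t(X_i,X_j)=\frac{n-1}{n^2}\sum_i\xi_i\rho_if_t(X_i)+W^*(t).
$$

The remainder $W^*$ is the doubly centered sum for the kernel $\xi g_t(x,x')$ on pairs $(x,\xi)$ and $(x',\xi')$. Its envelope on $I_j$ is $|\xi|F_2$. By Lemma 10, it obeys the same bound as $W$ in (12). Therefore

$$
\Big\|\sup_{E_n}\frac{\sqrt n\,(|W|+|W^*|)}{\Gamma\,\omega_t}\Big\|_2\le C\sum_{j\le J_n}\eta_j\to0.
$$

Uniformly on $E_n$, we have $\log(U/\Gamma)=(U/\Gamma-1)\{1+o_p(1)\}$. Also $\log Z=Z-1+o_p(n^{-1/2})$. Together with (10) and (18), these relations give

$$
\sup_{t\in E_n}\Bigg|\frac{\sqrt n\,\log\{\widetilde\Gamma(t)/\Gamma(t)\}}{\omega(\widetilde N(t))}-\mathbb G_n\psi_t\Bigg|=o_p(1).
$$

The sum in the definition of $T_n^*$ equals $U^*/U-(nZ)^{-1}\sum_i\xi_i\rho_i$. By the same bounds, its product with $2\sqrt n/\omega(\widetilde N(t))$ is $\mathbb G_n^*\psi_t+o_p(1)$, uniformly on $E_n$.

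By (18) and the inclusions above, the suprema of $|\mathbb G_n\psi_t|$ and $|\mathbb G_n^*\psi_t|$ over $\mathcal T_n$ differ by $o_p(1)$ from their suprema over all $t>0$. A remainder that is $o_p(1)$ jointly is also negligible conditionally on the data, by Markov's inequality. Hence

$$
\sqrt n\,\sup_{t\in\mathcal T_n}\frac{|\log\{\widetilde\Gamma(t)/\Gamma(t)\}|}{\omega(\widetilde N(t))}
$$

converges in law to $T_\infty$, and $\sqrt n\,T_n^*$ has the same conditional limit in probability. Since the distribution function of $T_\infty$ is continuous, the coverage tends to $1-\alpha$ and $\sqrt n\,\widehat c_\alpha=O_p(1)$. ∎
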